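# On the exact size of the Nyström subsample for smooth regression functions in unsupervised domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many uniformly subsampled inputs the regularized Nyström method needs to learn a smooth regression function under covariate shift. For every bounded kernel of infinite rank whose space contains a function bounded away from zero, the distribution independent answer is an explicit expression in the Kolmogorov widths of the kernel. We also find the answer under the standard capacity and embedding conditions. Both results cover the target $L_2$-norm, the RKHS norm and arbitrarily high Hölder smoothness, and they lower the known subsample sizes by a power of the sample size $n$. For instance, for the Gaussian kernel and sufficiently smooth regression functions the right size is $n^{1/3}$ instead of $n^{1/2}$. The lower bounds apply to every estimator in the span of the subsample.

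*2020 Mathematics Subject Classification:* 65J20, 68Q32, 62G08, 41A46.

*Key words:* unsupervised domain adaptation, Nyström subsampling, iterated Tikhonov regularization, source condition, saturation, Kolmogorov widths.

## 1 Introduction

Regularized kernel methods attain optimal learning rates, but they use all $n^2$ entries of the kernel matrix. Nyström subsampling avoids this by searching for the approximant in the span of the kernel sections at $m$ randomly chosen inputs, called landmarks. The approximant is computed in $O(nm^2)$ operations and evaluated in $O(m)$ operations. The main question about the method is therefore how small $m$ can be without loss of accuracy.

We study this question in domain adaptation with covariate shift. Training inputs follow a source measure $\rho_S$, the error is measured with respect to a target measure $\rho_T$, and the conditional law of the output is common to both domains. The smoothness of the regression function is expressed by the source condition $f=L^r\mu$, where $L$ is the target covariance operator in a reproducing kernel Hilbert space (RKHS).

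The range $r\le 1/2$ has been studied extensively, see [16] and, for covariate shift, [4, 14]. Myleiko and Solodky [13] treated a class of index functions containing $t^r$, $1/2\le r\le1$, by two-step iterated Tikhonov regularization, and they left $r>1$ for further research. For related results without covariate shift see [9, 10, 12, 21]. The analyses in [9, 10, 12, 13] measure the subsample by one number, $\|(I-P)L^{1/2}\|$, where $P$ projects onto the span of the landmarks. The best of these bounds [9, 10] give a subsampling error of order $m^{-1}$ in $L_2$ for all $r\ge 1/2$. They gain nothing from higher smoothness or from fast decay of the spectrum.

We show that there is a gain and find its exact order. Let $d_k$ be the Kolmogorov widths of the set of kernel sections, let $b$ bound $d\rho_T/d\rho_S$, and put $M=m/b$ and $\bar r=\min\{r,1\}$. Up to logarithms, the subsampling error in the worst case over distributions is

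$$\max_{1\le k\le M}\Big(\frac kM\Big)^{\bar r+1/2}\frac{d_{k-1}^2}{k}\quad\text{in }L_{2,\rho_T},\qquad\quad \max_{1\le k\le M}\Big(\frac kM\Big)^{\bar r}\frac{d_{k-1}}{\sqrt k}\quad\text{in the RKHS}.$$

The lower bounds hold for each individual kernel. The upper bounds are attained by the approximant of [13] with sufficiently many iterations. Only for the $L_2$-error with slowly decaying widths do we add a correction, which has the same order of cost. Thus subsampling can profit from smoothness up to $r=1$, and its worst-case error does not improve beyond that value.

The next section fixes the setting. Section 3 reduces the learning error to approximation properties of the subsample. These are estimated from above in Section 4 and from below in Section 5. Section 6 contains the main results and a comparison with earlier work.

## 2 Problem setting

Let $K$ be a measurable kernel on $X$ with separable RKHS $\mathcal H$. We write $K_x=K(\cdot,x)$ and assume that $K(x,x)\le1$. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ and the operator norm, and $\|\cdot\|_{L_2}$ is the norm of $L_{2,\rho_T}$.

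The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim\rho_S$, $|y_i|\le1$ and $\mathbb E(y_i|x_i)=f(x_i)$. We assume that $d\rho_T=\beta\,d\rho_S$ with $\beta\le b$, and that the values $\beta(x_i)$ are known. Estimated values are discussed in Remark 3.2.

Let $J:\mathcal H\to L_{2,\rho_T}$ be the inclusion and $L=J^*J$, and let $J=UL^{1/2}$ be the polar decomposition. Note that $\|L\|\le1$. The source condition is

$$f=L^r\mu,\qquad \|\mu\|\le1,\qquad r\ge 1/2. \tag{2.1}$$

Throughout the paper

$$\bar r=\min\{r,1\},\qquad a=\bar r+1/2\in[1,3/2].$$

**The approximant.** Since the subsample is uniform, we may take $x_1,\dots,x_m$ as landmarks. Let $\mathcal H_m$ be the span of $K_{x_1},\dots,K_{x_m}$. We assume that $M=m/b\ge1$ and that $3$ divides $m$, and we split the landmarks into three equal parts. Put

$$A=\frac1n\sum_{i=1}^n\beta(x_i)K_{x_i}\otimes K_{x_i},\qquad \psi=\frac1n\sum_{i=1}^n\beta(x_i)y_iK_{x_i},\qquad g_\lambda(t)=\sum_{i=1}^p\frac{\lambda^{i-1}}{(\lambda+t)^i},$$

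where $p\ge r+1$ is an integer. For an orthogonal projection $P$ we write

$$Q=I-P,\qquad G=g_\lambda(PAP)P,\qquad \Delta_s=\|QL^s\|.$$

The regularized Nyström approximant is

$$f_m^\lambda=G\psi,\qquad P\text{ the projection onto }\mathcal H_m. \tag{2.2}$$

For $r\le1$ one can take $p=2$, and then (2.2) is the algorithm of [13]. For $P=I$ it is the algorithm of [8].

Let $\mathcal N(\lambda)=\operatorname{tr}L(L+\lambda)^{-1}$. We call $\lambda\in(0,1]$ *admissible* if

$$1+\mathcal N(\lambda)\le n\lambda^{2r+1}.$$

For such $\lambda$ the algorithm without subsampling has error $O(\lambda^{r+1/2})$ in $L_2$ and $O(\lambda^r)$ in $\mathcal H$. This is the accuracy to be preserved.

**Two ways to describe the kernel.** The first does not involve the distributions. Put $d_0=1$ and

$$d_k=\inf_{\dim F\le k}\ \sup_{x\in X}\operatorname{dist}_{\mathcal H}(K_x,F)\quad(k\ge1),\qquad \Phi_s(M)=\max_{1\le k\le M}\Big(\frac kM\Big)^s\frac{d_{k-1}^2}{k}.$$

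The term $k=1$ shows that $\Phi_s(M)\ge M^{-s}$.

The second is the usual one [7]. Let $\sigma_j$ be the nonzero eigenvalues of $JJ^*$, with $L_2$-orthonormal eigenfunctions $\phi_j$. For $0<\gamma\le\alpha\le1$ and $c_0\ge1$ consider the conditions

$$\mathcal N(t)\le c_0t^{-\gamma}\ \ (t>0),\qquad \sum_j\sigma_j^\alpha\phi_j(x)^2\le c_0\ \ \ \rho_T\text{-a.e.} \tag{2.3}$$

The second condition is the kernel assumption of [13, Remark 5.1]. It always holds with $\alpha=c_0=1$. With (2.3) we associate the exponents

$$\theta=\min\Big\{\frac{2r-1}{\alpha},1\Big\},\qquad \kappa=\theta\Big(1-\frac\gamma\alpha\Big).$$

**Auxiliary facts.** By Hölder's inequality for spectral measures, for every bounded operator $S$

$$s\mapsto\|SL^s\|\ \text{ is nonincreasing and log-convex on }[0,\infty). \tag{2.4}$$

We also use a standard consequence of the operator Bernstein inequality [11, 16].

**Proposition 2.1.** *Let $v_1,\dots,v_k$ be independent copies of a random element $v\in\mathcal H$ with $\|v\|\le1$. Put $\Sigma=\mathbb E\,v\otimes v$ and $\widehat\Sigma=k^{-1}\sum v_i\otimes v_i$. Let $0<t\le1$, $B\ge1$, and $\|(\Sigma+t)^{-1/2}v\|^2\le B$ a.s. If $k\ge c_*B\log\frac2{t\delta}$, where $c_*$ is an absolute constant, then with probability at least $1-\delta$ we have $\frac12(\Sigma+t)\le\widehat\Sigma+t\le\frac32(\Sigma+t)$. In particular,*

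$$\widehat\Sigma\le2(\Sigma+t),\qquad \langle\Sigma u,u\rangle\le t\|u\|^2\ \text{ for all }u\perp v_1,\dots,v_k. \tag{2.5}$$

Fix $\delta\in(0,1)$ and put

$$\Lambda=c_{**}\log(2m/\delta),\qquad \tau=\Lambda/M,$$

with a sufficiently large absolute constant $c_{**}$. The choice $B=1/t$ is always possible, so (2.5) holds with probability $1-\delta$ for $k=m/3$ and $t=\Lambda/m$. For $t>1$ it is trivial.

The letters $C,c$ denote positive constants that may depend on $r,p,b,\delta$ and on the parameters of (2.3). In Sections 4 and 5 they do not depend on $b$ or $\delta$. They depend on the kernel only where this is stated.

## 3 Error estimates for the regularized Nyström approximants

Let $\lambda$ be admissible. We write

$$\varepsilon=\lambda^{r+1/2}\le\lambda,\qquad \xi=\psi-Af,\qquad |u|_t^2=\|u\|_{L_2}^2+t\|u\|^2=\|(L+t)^{1/2}u\|^2.$$

Direct computation gives $\mathbb E\|A-L\|_{HS}^2\le b/n$ and $\mathbb E\|(L+\lambda)^{-1/2}\xi\|^2\le b\,\mathcal N(\lambda)/n$. Hence, with probability at least $1-\delta$,

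$$\|A-L\|\le C\varepsilon,\qquad \|(L+\lambda)^{-1/2}\xi\|\le C\varepsilon. \tag{3.1}$$

The rest of this section is deterministic, so $P$ may depend on the data.

**Theorem 3.1.** *Assume (2.1) and (3.1). If $\Delta_{1/2}\Delta_{\bar r}\le\lambda^{r+1/2}$, then*

$$\|f-f_m^\lambda\|_{L_2}\le C\lambda^{r+1/2}.$$

*If $\Delta_{\bar r}\le\lambda^r$, then this bound holds and also $\|f-f_m^\lambda\|\le C\lambda^r$.*

The proof rests on the following lemma, in which $R=\lambda(PAP+\lambda)^{-1}$.

**Lemma 3.2.** *Assume (2.1), (3.1) and $\Delta_{a/2}^2\le\varepsilon$. Then for all $v\in\mathcal H$ and $0\le s\le r$*

$$|Gv|_\lambda\le C\lambda^{-1/2}\|v\|\le C\lambda^{-1}|v|_\lambda,\qquad |GAv|_\lambda\le C|v|_\varepsilon, \tag{3.2}$$

$$|R^pPL^sv|_\lambda\le C\lambda^{s+1/2}\|v\|, \tag{3.3}$$

$$|G(\psi-Av)-Pf|_\lambda\le C\big(\varepsilon+|Qf-v|_\varepsilon\big). \tag{3.4}$$

*Proof.* By (3.1), $c(L+t)\le A+t\le C(L+t)$ for $t\ge\varepsilon$. Since $g_\lambda(t)\le p/(t+\lambda)$,

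$$0\le G\le pP(PAP+\lambda)^{-1}P\le p(A+\lambda)^{-1}\le C(L+\lambda)^{-1}.$$

Thus $|Gv|_\lambda\le C\|(L+\lambda)^{-1/2}v\|$. This gives $|G\xi|_\lambda\le C\varepsilon$ and the first part of (3.2). It also gives $|GAv|_\lambda\le C\|A^{1/2}v\|\le C|v|_\varepsilon$.

By (2.4), $\Delta_s\le\varepsilon^{s/a}\le\lambda^s$ for $s\le a/2$, and $\Delta_s\le\sqrt\varepsilon$ for $s\ge a/2$. In particular, $\|A^{1/2}Q\|\le C\sqrt\lambda$ and $\|AQ\|\le C\sqrt\varepsilon$. Since $\|RPA^{1/2}\|\le\sqrt\lambda$, we obtain

$$\|RPAQ\|\le C\min\{\lambda,\sqrt\varepsilon\}.$$

Now use the identity

$$RPL=\lambda(I-R)P+RPAQ+RP(L-A).$$

It yields $\|RPL\|\le C\lambda$, and hence $\|RPL^s\|\le C\lambda^s$ for $0\le s\le1$ by (2.4). For $1<s\le r$ and $j=\lceil s\rceil$ it yields

$$\|R^jPL^s\|\le\lambda\|R^{j-1}PL^{s-1}\|+C\min\{\lambda,\sqrt\varepsilon\}\max\{\lambda^{s-1},\sqrt\varepsilon\}+C\varepsilon .$$

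The last two terms are at most $C\lambda^s$. By induction, $\|R^{p-1}PL^s\|\le C\lambda^s$ for all $s\le r$. For $u=Pu$ we have $|Ru|_\lambda\le C\|(PAP+\lambda)^{1/2}Ru\|\le C\sqrt\lambda\|u\|$, and (3.3) follows.

Finally, $GAP=(I-R^p)P$, so that

$$G(\psi-Av)-Pf=-R^pPf+GA(Qf-v)+G\xi .$$

This proves (3.4). □

*Proof of Theorem 3.1.* By (2.4), $\Delta_{a/2}^2\le\Delta_{1/2}\Delta_{\bar r}\le\varepsilon$. Further, $\|Qf\|_{L_2}\le\Delta_{1/2}\Delta_{\bar r}\le\varepsilon$ and $\|Qf\|\le\Delta_{a/2}\le\sqrt\varepsilon$. Hence (3.4) with $v=0$ gives $|f_m^\lambda-Pf|_\lambda\le C\varepsilon$, and the first claim follows.

If $\Delta_{\bar r}\le\lambda^r$, then $\Delta_{1/2}\le\sqrt\lambda$ by (2.4), so the first hypothesis holds. Therefore $\|f-f_m^\lambda\|\le\|Qf\|+C\varepsilon/\sqrt\lambda\le C\lambda^r$. □

For kernels with slowly decaying widths the product $\Delta_{1/2}\Delta_{\bar r}$ is too crude a bound in $L_2$. For them we also estimate the component $Qf$, which (2.2) discards.

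Let $P$ now project onto the span of the *first two* parts of the landmarks, and let

$$A'=\frac3m\sum_{2m/3<i\le m}\beta(x_i)K_{x_i}\otimes K_{x_i}.$$

The corrected approximant is

$$\tilde f_m^\lambda=u+\zeta,\qquad\text{where}\quad u=G(\psi-A\zeta),\quad \zeta=QA'Gu. \tag{3.5}$$

This is a linear system in $\mathcal H_m$. Like (2.2), it uses only the values $K(x_i,x_j)$ with $i\le n$, $j\le m$, and it is solved in $O(nm^2)$ operations.

**Theorem 3.3.** *Assume (2.1) and (3.1), and put $h=g_\lambda(L)f$. There is a constant $c\in(0,1]$ with the following property. If*

$$\Delta_{a/2}^2\le\varepsilon,\quad \Delta_{1/2}^2\le\tau,\quad \tau^a\le c\,\varepsilon,\quad A'\le2(L+\tau),\quad |Q(L-A')h|_\varepsilon^2\le2\varepsilon^2/\delta, \tag{3.6}$$

*then (3.5) has a unique solution, and $\|f-\tilde f_m^\lambda\|_{L_2}\le C\lambda^{r+1/2}$.*

*Proof.* Note that $\tau\le c^{1/a}\lambda$. For $v\in\mathcal H$ we have $|Qv|_\varepsilon\le\sqrt{\tau+\varepsilon}\,\|Qv\|$ and

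$$\|QA'v\|\le\|Q(A')^{1/2}\|\,\|(A')^{1/2}v\|\le3\sqrt\tau\,|v|_\tau .$$

Together with (3.2), this gives

$$|QA'v|_\varepsilon\le3\sqrt{\tau(\tau+\varepsilon)}\,|v|_\tau,\qquad |QA'Gv|_\varepsilon\le C\sqrt{\tau/\lambda}\,|v|_\lambda. \tag{3.7}$$

For small $c$ the operator $GAQA'G$ is therefore a contraction in $|\cdot|_\lambda$, and (3.5) is uniquely solvable.

Consider the decomposition

$$Qf-\zeta=Q(f-Lh)+Q(L-A')h+QA'(h-Gf)+QA'G(Pf-u). \tag{3.8}$$

We estimate each term in the norm $|\cdot|_\varepsilon$. Since $\|f-Lh\|\le\lambda^r$, the first term is at most $C\varepsilon$. So is the second, by (3.6).

For the third term write

$$h-Gf=\big[R^pPh-G(L-A)h-G(f-Lh)\big]+\big[Qh-GAQh\big].$$

Here $h=L^{r-\bar r}h'$ with $\|h'\|\le p\lambda^{\bar r-1}$. By Lemma 3.2 the first bracket has $|\cdot|_\lambda$-norm at most $C\varepsilon/\lambda$. The second has $|\cdot|_\tau$-norm at most $C\sqrt{\tau+\varepsilon}\,\lambda^{\bar r-1}$. By (3.7), the third term of (3.8) is thus bounded by

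$$C\varepsilon+C(\tau+\varepsilon)^{3/2}\lambda^{\bar r-1}=C\varepsilon+C(\tau+\varepsilon)^a\Big(\frac{\tau+\varepsilon}\lambda\Big)^{1-\bar r}\le C\varepsilon .$$

By (3.7) and (3.4), the fourth term is at most $C\sqrt{\tau/\lambda}\,(\varepsilon+|Qf-\zeta|_\varepsilon)$. For small $c$ its second summand is absorbed into the left-hand side.

Hence $|Qf-\zeta|_\varepsilon\le C\varepsilon$, and then $|Pf-u|_\lambda\le C\varepsilon$ by (3.4). Both norms dominate the $L_2$-norm. □

**Remark 3.1.** In [13] the condition on the subsample is $\Delta_{1/2}\le\lambda^r$. In [9, 10] it is $\Delta_{1/2}^2\lesssim\lambda^{r+1/2}$ for the $L_2$-norm. Theorem 3.1 replaces one factor $\Delta_{1/2}$ by $\Delta_{\bar r}$, which can be much smaller. Its proof is in the tradition of regularized projection methods [15]. The correction (3.5) is a Monte Carlo version of Sloan's iteration [18].

**Remark 3.2.** Suppose that $\beta$ is replaced in (2.2) by an estimate $\tilde\beta:X\to[0,b]$ computed from independent unlabeled inputs, for example a clipped version of the estimate in [8]. If $\int|\tilde\beta-\beta|\,d\rho_S\le\varepsilon$, then $\mathbb EA$ moves by at most $\varepsilon$, and $\mathcal N(\lambda)$ in the variance bound grows by at most $\varepsilon/\lambda\le1$. So (3.1) persists, and with it all our results on (2.2).

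## 4 Approximation power of the Nyström subsample

In this section $P$ projects onto the span of the first two parts of the landmarks. The bounds for $\Delta_s$ then also hold for the projection onto $\mathcal H_m$. We write $\mathbb E'$ for the expectation over the third part.

**Theorem 4.1.** *For every kernel, (i) and (ii) hold together with probability at least $1-2\delta$.*

*(i) $\Delta_{1/2}^2\le\tau$, and $\Delta_s^2\le C\Lambda^3\Phi_{2s}(M)$ for $1/2\le s\le1$.*

*(ii) Let $h=g_\lambda(L)f$ and $\Psi=C\Lambda^3\Phi_a(M)$. Then $\mathbb E'|Q(L-A')h|_\varepsilon^2\le\Psi^2+\varepsilon\Psi$.*

*Under (2.3), with probability at least $1-2\delta$,*

*(iii) $\Delta_{1/2}^2\le C\tau^{1/\alpha}$ and $\Delta_{\bar r}^2\le C\tau^{1/\alpha+\kappa}$.*

We need three lemmas. Let $Q_1$ project onto the orthogonal complement of the span of the first part of the landmarks, and put

$$W(x)=\|Q_1K_x\|^2\le1 .$$

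The first lemma shows that the error is weighted by $W$. The second shows that smooth functions cannot concentrate on small sets. The third shows that $W$ is large only on small sets.

**Lemma 4.2.** *With probability at least $1-\delta$, for all $u=Qu$ and all $g\in L_{2,\rho_T}$,*

$$\int\frac{u^2}{W}\,d\rho_T\le\tau\|u\|^2,\qquad \|QJ^*g\|^2\le\tau\int g^2W\,d\rho_T .$$

*Proof.* Since $u(x)=\langle u,Q_1K_x\rangle$, the function $u$ vanishes where $W$ does, and we read $0/0$ as $0$. Condition on the first part, and apply (2.5) to the second part with

$$v=\sqrt{\beta(x)/(bW(x))}\;Q_1K_x,\qquad x\sim\rho_S .$$

We have $\|v\|\le1$, and $u$ is orthogonal to all sampled copies of $v$. Moreover, $\langle\Sigma u,u\rangle=b^{-1}\int u^2W^{-1}d\rho_T$. This proves the first inequality. The second follows by applying the Cauchy–Schwarz inequality to $\langle J^*g,u\rangle=\int gu\,d\rho_T$. □

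**Lemma 4.3.** *Let the second condition in (2.3) hold. Let $s\ge1/2$, $\vartheta=\min\{(2s-1)/\alpha,1\}$, and $g=UL^{s-1/2}v$ with $\|v\|\le1$. Then $L^sv=J^*g$, and for every bounded $w\ge0$*

$$\int g^2w\,d\rho_T\le\|w\|_{L_\infty(\rho_T)}^{1-\vartheta}\Big(c_0\int w\,d\rho_T\Big)^{\vartheta}.$$

*Proof.* The identity follows from $J^*U=L^{1/2}$. Put $S=\sqrt w\,U$, so that $\|S\|^2\le\|w\|_{L_\infty(\rho_T)}$. By (2.3) and the Cauchy–Schwarz inequality, $|UL^{\alpha/2}v|^2\le c_0$ a.e. whenever $\|v\|\le1$. Hence $\|SL^{\alpha/2}\|^2\le c_0\int w\,d\rho_T$. Now apply (2.4). □

**Lemma 4.4.** *With probability at least $1-\delta$, there are a finite partition $X=\bigcup X_i$ and numbers $w_i$ such that $W\le w_i$ on $X_i$ and*

$$S_s:=\tau\sum_iw_i\,\rho_T(X_i)^{s-1}\le C\Lambda^3\Phi_s(M),\qquad 1\le s\le2 .$$

*Proof.* Put $V_k=\sup\big[\det(K(z_i,z_j))_{i,j\le k}\big]^{1/k}$, where the supremum is over $z_1,\dots,z_k\in X$. We first compare $V_k$ with the widths.

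Let $\sigma'_1\ge\sigma'_2\ge\dots$ be the eigenvalues of the covariance operator of any probability measure on $X$. By Ky Fan's principle, $\sum_{l\ge i}\sigma'_l\le d_{i-1}^2$. Therefore

$$\sigma'_j\le d_{i-1}^2/i,\qquad i=\lceil j/2\rceil, \tag{4.1}$$

and so $\sigma'_j\le(2M/j)^s\Phi_s(M)$ for $j\le M$. For the uniform measure on $z_1,\dots,z_k$, the determinant above equals $k^k\prod_{j\le k}\sigma'_j$. Since $k!\ge(k/e)^k$, we obtain

$$V_k\le Ck^{1-s}M^s\Phi_s(M),\qquad k\le M. \tag{4.2}$$

Next we bound the tail of $W$. Let $W_j(x)$ be the squared distance from $K_x$ to the span of $K_{x_1},\dots,K_{x_j}$. Fix $k$, and let $\chi_j$ be the indicator of the event $W_{j-1}(x_j)>V_k$. A Gram determinant is a product of successive squared distances. Hence $k$ such events would produce a determinant larger than $V_k^k$, and so $\sum_j\chi_j<k$.

The conditional mean of $\chi_j$ is $p_j=\rho_S(W_{j-1}>V_k)$, and $p_j\ge\rho_S(W>V_k)$ for $j\le m/3$. The sequence $\exp\sum_{i\le j}(p_i/2-\chi_i)$ is a supermartingale. Consequently,

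$$\mathbb P\{\rho_S(W>V_k)>k\Lambda/m\}\le e^{k-k\Lambda/6}.$$

Summing over $k$ shows that, with probability at least $1-\delta$, we have $\rho_T(W>V_k)\le k\tau$ for all $k$.

Put $i_*=\lfloor\log_2M\rfloor$ and $w_i=V_{2^i}$. Assign $x$ to $X_i$ if $i$ is the largest index in $\{0,\dots,i_*\}$ with $W(x)\le w_i$. Such an index exists because $W\le V_1$. Then $\rho_T(X_i)\le2^{i+1}\tau$, which for $i=i_*$ is trivial. By (4.2), each of the $i_*+1$ terms of $S_s$ is at most $C(\tau M)^s\Phi_s(M)$. □

*Proof of Theorem 4.1.* In (i) and (ii) we use Lemma 4.3 with $\alpha=c_0=1$.

(i) Since $W\le1$, Lemma 4.2 gives $\Delta_{1/2}^2\le\tau$. For $g$ as in Lemma 4.3,

$$\|QL^sv\|^2\le\tau\sum_iw_i\int_{X_i}g^2d\rho_T\le\tau\sum_iw_i\,\rho_T(X_i)^{2s-1}=S_{2s}.$$

(ii) Put $\omega_i(x')=\int_{X_i}\langle QK_{x'},K_x\rangle^2d\rho_T(x)$. The element $Q(A'-L)h$ is the centered mean of $m/3$ independent copies of $\beta(x)h(x)QK_x$. Hence

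$$\mathbb E'|Q(L-A')h|_\varepsilon^2\le\tau\int h^2\Big(\sum_i\omega_i+\varepsilon W\Big)d\rho_T. \tag{4.3}$$

Lemma 4.2 with $u=QK_{x'}$ gives $\omega_i\le\tau w_iw_l$ on $X_l$. By symmetry, $\int_{X_l}\omega_i\,d\rho_T=\int_{X_i}\omega_l\,d\rho_T$. Taking the geometric mean of the two resulting bounds, we get

$$\int_{X_l}\omega_i\,d\rho_T\le\tau w_iw_l\sqrt{\rho_T(X_i)\rho_T(X_l)} .$$

We have $Jh=UL^{\bar r-1/2}v$ with $v=Lg_\lambda(L)L^{r-\bar r}\mu$ and $\|v\|\le1$. So Lemma 4.3 applies with $\vartheta=2\bar r-1=2(a-1)$ and gives

$$\int_{X_l}h^2\omega_i\,d\rho_T\le\tau w_iw_l\big(\rho_T(X_i)\rho_T(X_l)\big)^{a-1}.$$

Thus (4.3) is at most $S_a^2+\varepsilon S_{2\bar r}$. Finally, $S_{2\bar r}\le S_a$ because $2\bar r\ge a$.

(iii) By (2.3), $\|(L+t)^{-1/2}K_x\|^2\le c_0t^{-\alpha}$ for $\rho_T$-a.e. $x$. Take $t=(C\tau)^{1/\alpha}$ with $C$ large. We may assume $t\le1$, since otherwise the claim is trivial. Apply Proposition 2.1 to the first part, with $v=\sqrt{\beta(x)/b}\,K_x$, with $t/b$ in place of $t$, and with $B=bc_0t^{-\alpha}$. It gives $\|(L+t)^{1/2}Q_1\|^2\le2t$.

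Hence $\Delta_{1/2}^2\le2t$ and $W(x)\le2t\|(L+t)^{-1/2}K_x\|^2$. It follows that $W\le Ct^{1-\alpha}$ a.e. and $\int W\,d\rho_T\le Ct^{1-\gamma}$. By Lemmas 4.2 and 4.3,

$$\Delta_{\bar r}^2\le C\tau\,t^{(1-\alpha)(1-\theta)+(1-\gamma)\theta}\le C\tau^{1/\alpha+\kappa}.\qquad\square$$

**Remark 4.1.** For $\alpha=1$ and $r\ge1$, the second exponent in (iii) is $2-\gamma$. For the single element $J^*\mathbf 1$, the kernel mean embedding, this upper bound is due to Chatalic et al. [3]. Analyzing a second round of samples through the residuals of the first is familiar from adaptive sampling [5]. Here all rounds are uniform. The comparison of determinants with widths follows the analysis of greedy algorithms in [6]. The bound $\|Qf\|_{L_2}\le\Delta_{1/2}^2$, on which we improve, is the rate doubling of kernel interpolation [17].

## 5 Saturation of the Nyström subsampling

We now bound the distance from $f$ to the whole space $\mathcal H_m$. The bounds therefore hold for every estimator with values in $\mathcal H_m$, for every $n$, and even for noiseless outputs $y=f(x)$.

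We call $K$ *nondegenerate* if $\dim\mathcal H=\infty$ and $\mathcal H$ contains a function $e$ with $\inf_X|e|>0$. The latter requirement is weaker than the assumption $\mathbf 1\in\mathcal H$ made in [13].

**Theorem 5.1.** *Let $K$ be nondegenerate and $r\ge1/2$. There is $c=c(K,r)>0$ with the following property. For all $m\ge b\ge1$ and for each of the inequalities*

$$\operatorname{dist}_{\mathcal H}^2(f,\mathcal H_m)\ge c\,\Phi_{2\bar r}(M),\qquad \operatorname{dist}_{L_2}(f,\mathcal H_m)\ge c\,\Phi_a(M),$$

*there are $\rho_S,\rho_T$ with $\beta\le b$, and $f$ satisfying (2.1), for which that inequality holds with probability at least $1/2$.*

We use a special case of the restricted invertibility theorem [19]: an orthogonal projection in $\mathbb R^{8k}$ of rank at least $4k$ has a principal $k\times k$ submatrix whose eigenvalues are all at least $1/8$.

**Lemma 5.2.** *Let $\dim\mathcal H=\infty$, and let $Q_0$ project onto the orthogonal complement of an $l$-dimensional subspace $F_0$. For every $k\ge1$ there are $z_1,\dots,z_k\in X$ such that the Gram matrix of the elements $Q_0K_{z_j}$ is at least $DI$, where $D=d_{8k+l}^2/32>0$.*

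*Proof.* Write $d=d_{8k+l}$. It is positive by (4.1), since $\dim\mathcal H=\infty$. Choose $8k$ points for which the Gram matrix $\Gamma$ of the projected sections has at least half of the largest possible determinant.

Each of these sections has squared distance at least $d^2/2$ from the span of $F_0$ and the other sections. Otherwise exchanging that point would more than double the determinant. Thus $(\Gamma^{-1})_{jj}\le2/d^2$, and at least $4k$ eigenvalues of $\Gamma$ are at least $d^2/4$. So $\Gamma\ge(d^2/4)\Pi$ for a projection $\Pi$ of rank at least $4k$, and restricted invertibility applies. □

*Proof of Theorem 5.1.* In this proof constants may depend on $K$.

*The points.* Approximating $e$ in $\mathcal H$ and rescaling, we may assume that $|e|\ge1$ and $e\in F_0=\operatorname{span}\{K_z:z\in Z_0\}$. Here $Z_0$ is a fixed set of $l\ge2$ points with linearly independent sections. For $1\le k\le M$, take $z_1,\dots,z_k$ from Lemma 5.2.

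If $r<1$, we modify this choice. Fix distinct $z',z''\in Z_0$ and $e'\in F_0$ with $e'(z')=0$ and $e'(z'')=e(z'')$. The function $e''=e'-e$ vanishes at $z''$, and $|e'-e''|\ge1$ everywhere. Hence one of these two functions, which we call $e_0$, satisfies $|e_0(z_j)|\ge1/2$ for at least half of the indices $j$. Keep only these points, and denote their number again by $k$. Replace $Z_0$ by the corresponding singleton $\{z'\}$ or $\{z''\}$, on which $e_0$ vanishes, and redefine $F_0$ and $Q_0$ accordingly. The bound $DI$ for the Gram matrix persists.

*The measures.* Let $\rho_0$ be uniform on $Z_0$. Put $q=c_1/M$ with a small constant $c_1\le1/4$, let $\pi=kq$, and set

$$\rho_T=(1-\pi)\rho_0+q\sum_{j\le k}\delta_{z_j},\qquad \rho_S=b^{-1}\rho_T+(1-b^{-1})\rho_0 .$$

The expected number of landmarks among the $z_j$ is $c_1k$. So with probability at least $1/2$ the landmarks miss at least $k/2$ of these points. We work on this event.

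*The function.* We construct $f=Lg$ that satisfies (2.1) and

$$|g(z_j)|\ge c\,\pi^{\bar r-1}\qquad(j\le k). \tag{5.1}$$

For $r<1$ take $g=\pi^{r-1}e_0/\|e_0\|$. It vanishes on $Z_0$, so $\|Lg\|\le\pi\|g\|$. Thus $\mu=L^{1-r}g$ satisfies $\|\mu\|\le\|g\|^r\|Lg\|^{1-r}\le1$.

For $r\ge1$ let $L_0$ be the covariance operator of $\rho_0$, which is invertible on $F_0$. Take $\mu=L_0^{1-r}e/\|L_0^{1-r}e\|$ and $g=L^{r-1}\mu$. The function $L_0^{r-1}\mu$ is a fixed nonzero multiple of $e$. We have $\|L-L_0\|\le c_1$, and the map $S\mapsto S^{r-1}$ is uniformly norm continuous on $\{0\le S\le I\}$. Hence (5.1) holds for small $c_1$.

*The distance.* Let $v\in\mathcal H_m$ and $u=f-v$. Then $Q_0u=\sum_j\eta_jQ_0K_{z_j}$, where $\eta_j=qg(z_j)$ for every missed point. Therefore

$$\|u\|^2\ge\|Q_0u\|^2\ge D\sum_j\eta_j^2\ge c\,\pi^{2\bar r}D/k. \tag{5.2}$$

The element $u_0=u-Q_0u\in F_0$ coincides with $u$ on $Z_0$. Hence $\sup|u_0|\le\|u_0\|\le C\|u\|_{L_2}$, and so $\|Q_0u\|_{L_2}\le C\|u\|_{L_2}$. The bound for the Gram matrix also gives $\sum_j(Q_0u)(z_j)^2\ge D\|Q_0u\|^2$. Thus

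$$\|u\|_{L_2}^2\ge c\,qD\|Q_0u\|^2\ge c\,\pi^{2a}(D/k)^2. \tag{5.3}$$

Finally, let $j_*\le M$ attain the maximum in $\Phi_{2\bar r}(M)$ or in $\Phi_a(M)$, respectively. Start the construction with $k=\max\{1,\lfloor(j_*-1-l)/8\rfloor\}$. Then $cj_*\le k\le j_*$ and $D\ge c\,d_{j_*-1}^2$, so (5.2) and (5.3) give the claims. □

**Theorem 5.3.** *Let $0<\gamma\le\alpha\le1$, $r\ge1/2$ and $m\ge b\ge1$. There is a problem satisfying $\beta\le b$, (2.1) and (2.3) with $c_0=3$ for which, with probability at least $1/2$,*

$$\operatorname{dist}_{\mathcal H}^2(f,\mathcal H_m)\ge cM^{-1/\alpha-\kappa},\qquad \operatorname{dist}_{L_2}^2(f,\mathcal H_m)\ge cM^{-2/\alpha-\kappa}.$$

*Proof.* Put $k=\lfloor M^{\gamma/\alpha}\rfloor$, $q=1/(4M)$, $\pi=kq\le1/4$ and $X=\{0,1,\dots,k\}$. Let $\rho_T(j)=q$ for $j\ge1$, and let $\rho_S=b^{-1}\rho_T+(1-b^{-1})\delta_0$.

Take $Y=\{1,\dots,k\}$ if $2r-1<\alpha$, and $Y=X$ otherwise. With $\pi_0=\rho_T(Y)$, define

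$$K(x,x')=\eta_0\mathbf 1\{x,x'\in Y\}+\eta\,\mathbf 1\{x=x'\ge1\},\qquad \eta_0=\tfrac12\pi_0^{1/\alpha-1},\quad \eta=\tfrac12q^{1/\alpha-1}\le\eta_0 .$$

The first summand has rank one. Hence $\eta_0\pi_0\le\sigma_1\le1$, and there are at most $k$ further nonzero eigenvalues, each at most $\eta q$. Consequently

$$\mathcal N(t)\le\sum_j(\sigma_j/t)^\gamma\le2t^{-\gamma},\qquad \sum_j\sigma_j^\alpha\phi_j(x)^2\le\sigma_1^{\alpha-1}K(x,x)+\frac{(\eta q)^\alpha}{q}\le3 .$$

By the Perron–Frobenius theorem, $\phi_1$ can be taken nonnegative, supported on $Y$ and constant on $\{1,\dots,k\}$. The eigenvalue equation shows that its maximum is attained on $\{1,\dots,k\}$, so $\phi_1(j)\ge\pi_0^{-1/2}$ for $j\ge1$. The function

$$f=\sigma_1^{r+1/2}\phi_1=\sigma_1^{r-1/2}\sum_x\rho_T(x)\phi_1(x)K_x$$

satisfies (2.1). Its coefficient $t_*$ at each $K_j$, $j\ge1$, obeys

$$kt_*^2\ge c\,q\pi\,\pi_0^{(2r-1)/\alpha-1}=c\,q\pi^\theta .$$

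For every $u=\sum_xt_xK_x$ we have

$$\|u\|^2\ge\eta\sum_{j\ge1}t_j^2,\qquad \|u\|_{L_2}^2\ge\tfrac12\eta^2q\sum_{j\ge1}t_j^2 .$$

If $Y=X$, the second inequality follows from $\eta t_j=u(j)-u(0)$. Otherwise $K_0=0$, and it follows because the kernel matrix on $Y$ is at least $\eta I$.

As before, with probability at least $1/2$ the landmarks miss at least $k/2$ of the points $j\ge1$. For $u\in f+\mathcal H_m$ we have $t_j=t_*$ at these points. Hence $\|u\|^2\ge c\,\eta q\,\pi^\theta$ and $\|u\|_{L_2}^2\ge c(\eta q)^2\pi^\theta$. It remains to note that $\eta q\asymp M^{-1/\alpha}$ and $\pi^\theta\asymp M^{-\kappa}$. □

## 6 Main results

The first theorem makes no assumption on the input distributions except $\beta\le b$.

**Theorem 6.1.** *Let $f$ satisfy (2.1), and let $\lambda$ be admissible. There are constants $C_1,C$, independent of the kernel and of the distributions, such that each of (a) and (b) holds with probability at least $1-5\delta$.*

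*(a) If $C_1\Lambda^3\Phi_{2\bar r}(m/b)\le\lambda^{2r}$, then $\|f-f_m^\lambda\|\le C\lambda^r$.*

*(b) If $C_1\Lambda^3\Phi_{\bar r+1/2}(m/b)\le\lambda^{r+1/2}$, then $\|f-\tilde f_m^\lambda\|_{L_2}\le C\lambda^{r+1/2}$.*

*If $d_k=O(k^{1/2-\bar r})$, then (b) also holds for $f_m^\lambda$, with $C_1$ depending on the implied constant.*

*Conversely, let $K$ be nondegenerate. Suppose that an estimator with values in $\mathcal H_m$ has the accuracy stated in (a) or (b), with probability greater than $1/2$, for all problems with $\beta\le b$ and (2.1). Then the corresponding condition holds with $C_1\Lambda^3$ replaced by a positive constant that does not depend on $m$, $n$ or $\lambda$.*

*Proof.* Part (a) follows from Theorems 3.1 and 4.1(i).

For (b) we verify (3.6) with $C_1$ large. Its first two conditions follow from Theorem 4.1(i). The third follows from $\tau^a\le\Lambda^3\Phi_a(M)\le\varepsilon/C_1$. The fourth is (2.5) for the third part of the landmarks, with $v=\sqrt{\beta(x)/b}\,K_x$. The fifth follows from Theorem 4.1(ii) and Markov's inequality. Now apply Theorem 3.3.

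If $d_k=O(k^{1/2-\bar r})$, then $\Phi_{2\bar r}(M)\le CM^{-2\bar r}$. Hence $\Delta_{1/2}\Delta_{\bar r}\le C\Lambda^2M^{-a}\le C\Lambda^2\Phi_a(M)$, and Theorem 3.1 applies.

The converse is Theorem 5.1. □

Under (2.3), the value $\lambda_n=((1+c_0)/n)^{1/(2r+1+\gamma)}$ is admissible for $n\ge1+c_0$. The rates $\lambda_n^{r+1/2}$ in $L_2$ and $\lambda_n^r$ in $\mathcal H$ are minimax optimal [1, 2, 7].

**Theorem 6.2.** *Assume (2.1) and (2.3). With probability at least $1-3\delta$, the approximant $f_m^{\lambda_n}$ attains the optimal rate*

$$\text{in }L_2\ \text{ if }\ \ m\ge C\Lambda\,\lambda_n^{-\frac{2r+1}{2/\alpha+\kappa}},\qquad\quad\text{in }\mathcal H\ \text{ if }\ \ m\ge C\Lambda\,\lambda_n^{-\frac{2r}{1/\alpha+\kappa}}.$$

*For $c_0\ge3$ these conditions are necessary, with $C\Lambda$ replaced by a positive constant, for any estimator in $\mathcal H_m$ to attain the respective rate with probability greater than $1/2$ on all such problems.*

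*Proof.* Sufficiency follows from Theorems 3.1 and 4.1(iii), and necessity from Theorem 5.3. □

**Remark 6.1.** Consider two standard kernels on $[0,1]^d$. Both are nondegenerate.

For a Matérn kernel, $\mathcal H$ is a Sobolev space of order $\nu>d/2$. The numbers $d_k$ are the Gelfand widths of its unit ball in the uniform norm, so $d_k\asymp k^{1/2-\nu/d}$ [20]. With $\gamma=d/(2\nu)$ this gives $\Phi_s(M)\asymp M^{-\min\{s,1/\gamma\}}$. For the Gaussian kernel, Taylor expansion gives $d_k\le C\exp(-ck^{1/d})$, and so $\Phi_s(M)\asymp M^{-s}$.

The table lists the number of landmarks for accuracy $\epsilon$, without logarithms. The first row is sufficient. The other rows are sufficient and necessary.

| Setting | $L_2$-norm | $\mathcal H$-norm |
|---|---|---|
| Bound of [9, 10] for uniform subsampling | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| Capacity $\gamma$, $\alpha=1$, $\kappa=(2\bar r-1)(1-\gamma)$ | $\epsilon^{-2/(2+\kappa)}$ | $\epsilon^{-2/(1+\kappa)}$ |
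| Matérn kernel, all distributions | $\epsilon^{-\max\{2/(2\bar r+1),\,\gamma\}}$ | $\epsilon^{-\max\{1/\bar r,\,2\gamma\}}$ |
| Gaussian kernel, all distributions | $\epsilon^{-2/(2\bar r+1)}$ | $\epsilon^{-1/\bar r}$ |

The second row uses the same source and capacity conditions as the first. It is strictly better whenever $r>1/2$ and $\gamma<1$. To our knowledge, the last three rows are new also without covariate shift.

For the Gaussian kernel, (4.1) shows that the $L_2$-accuracy $n^{-1/2}$ is attainable up to logarithms for every distribution. For $r\ge1$ it requires $n^{1/3}$ landmarks, again up to logarithms, and no further smoothness reduces this number.

**Remark 6.2.** For rough kernels, uniform subsampling is as good in the worst case as any rule for selecting landmarks from the sample, including leverage scores. To see this, run the proof of Theorem 5.1 with $b=1$, $k=4m$ and $q=c_1/(4m)$. Any $m$ inputs then miss at least half of the retained points, so the $L_2$-error is at least $c\,d_{32m+l}^2/m$. For Matérn kernels with $2\nu/d\le\bar r+1/2$, this has the same order as $\Phi_a(m)$.

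## 7 Conclusions

We have found the size of the uniform Nyström subsample that preserves the learning rates under Hölder source conditions with any exponent $r\ge1/2$. For each nondegenerate kernel, the distribution independent size is determined by the Kolmogorov widths. Under capacity and embedding conditions, it is given by an explicit exponent. In both settings the covariate shift enters the subsampling error only through the ratio $m/b$, and smoothness beyond $r=1$ does not reduce that error.

The upper and lower bounds differ by logarithmic factors. The lower bounds concern the worst case over distributions, so a particular distribution may need fewer landmarks.
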